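# Breakdown and convergence of infeasible-interior-point methods in the gradient neighborhood for nonsymmetric conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rangarajan and Todd proved polynomial convergence, for self-scaled barriers, of an infeasible-interior-point method whose neighborhood is defined by the gradient proximity measure. We ask what remains of this result for other barriers. The decrease of the measure is governed by a third secant equation, which is everywhere compatible with the two usual ones only if the barrier is self-scaled. For every other barrier and every neighborhood width, we construct a problem over the product of its cone with an orthant on which the usual secant scalings fail: after one longest step from the central path, no positive step is possible. Replacing the second secant equation by the third restores polynomial convergence, from a starting point that is feasible or dominates an optimal solution. This holds for all barriers when the width is at most 2/5, and for all widths on products of exponential and self-scaled cones. Some restriction is necessary: for an explicit barrier and all large widths, there are feasible points where no search direction works.

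## 1 Introduction

Nesterov and Nemirovskii [10] based interior-point methods for conic programming on self-concordant barriers. For self-scaled barriers, Nesterov and Todd [11, 12] developed primal-dual methods and several measures of proximity to the central path. One is the gradient measure $\gamma_G$, which in linear programming compares the arithmetic and harmonic means of the products $x_js_j$.

Rangarajan and Todd [14] analyzed an infeasible-interior-point method that solves one Newton system per iteration and moves as far as the condition $\gamma_G\le\theta$ and two conditions on the complementarity allow. For a self-scaled barrier with parameter $\nu$ and a fixed width $\theta$, they obtained a bound of $O(\nu^{2.5}\ln(1/\epsilon))$ iterations. A key step, their Lemma 4.7, shows that the Nesterov–Todd direction decreases $\gamma_G$ to first order.

The measure is defined for every logarithmically homogeneous barrier, and so is the method once a scaling has been chosen. Tunçel [16] proposed scalings that satisfy two secant equations; see also [4, 8]. Dahl and Andersen [3] built a practical algorithm for the exponential cone from such a scaling and a bound of $\gamma_G$ type on each factor of the cone. The complexity analyses that we know of for secant scalings rely on a potential function [4, 16], or on corrector steps that keep the iterates in a narrow neighborhood [1, 8, 17]. In particular, Badenbroek and Dahl [1] retain the condition of [3] but add a narrow one.

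In this article we ask whether the gradient neighborhood can be used on its own when the barrier is not self-scaled. We obtain four results.

* The decrease of $\gamma_G$ is governed by a third secant equation. All three equations can be satisfied everywhere if and only if the barrier is self-scaled (Theorem 3.1).
* For every other barrier and every $\theta>0$, there is a problem over the product of its cone with an orthant on which the method, with equal longest steps, breaks down one iteration after leaving the central path. One problem defeats all scalings that satisfy the two usual equations and equal the scaled Hessian at central points. The same is true for the factorwise neighborhood (Theorem 3.3).
* For an explicit barrier on $\Re^3_+$ and all large $\theta$, there are feasible points at which every feasible direction that reduces the gap leaves the neighborhood (Theorem 3.5).
* A scaling built on the first and third equations gives convergence in $O(\nu^2\ln(1/\epsilon))$ iterations from a starting point that dominates an optimal solution, and in $O(\nu\ln(1/\epsilon))$ from a feasible one. This holds for every barrier if $\theta\le2/5$. It holds for every $\theta$, with constants polynomial in $\theta$ and $1/\theta$, on products of exponential and self-scaled cones (Theorem 4.6).

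The last result extends and improves the bound of [14] for such starting points. Its order is the one that Rangarajan [13] obtained for symmetric cones in the minus-infinity neighborhood. Narrow-neighborhood methods have better bounds, of order $\sqrt\nu$ [8, 17]. What is new here is that the gradient condition alone suffices for the exponential cone, at any width, once the secant equation is changed.

Self-scaled barriers were classified in [5], and Hildebrand [6] related them to potentials with parallel third derivative. The group argument in Theorem 3.1 is modeled on Koecher's [7]. Our scaling is a multiple-secant BFGS update, as in [3, 15, 16], applied to different vectors. The treatment of infeasibility follows Zhang [18] and [14].

Section 2 sets up the method. Section 3 contains the characterization and the counterexamples, and Section 4 the new scaling and its complexity. Section 5 gives some concluding remarks.

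## 2 Preliminaries

Let $K$ be a closed convex cone with nonempty interior and no lines in a finite-dimensional space $E$, and let $K^*\subset E^*$ be its dual. For a surjective linear map $A$, we consider

$$(P)\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\ \ \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K^*\}.$$

A *barrier* always means a $\nu$-logarithmically homogeneous self-concordant barrier $F$ for $K$. Then $\nu\ge1$, and $F_*(s):=\sup_x\{-\langle s,x\rangle-F(x)\}$ is such a barrier for $K^*$. On a product of cones we use the sum of their barriers, and on $\Re_+$ we use $-\ln x$.

We write $g:=-F'$ and $\|p\|_x:=\langle F''(x)p,p\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$. The norm $\|\cdot\|_s$ is defined in the same way from $F_*$. The following facts are standard [9, 10], and they also apply to $F_*$. The map $g$ is a diffeomorphism from $\operatorname{int}K$ onto $\operatorname{int}K^*$ with inverse $-F_*'$, and

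$$F''(x)x=g(x),\quad\langle g(x),x\rangle=\nu,\quad F_*''(g(x))=F''(x)^{-1},\quad F(x)+F_*(g(x))=-\nu.\tag{2.1}$$

If $\|p\|_x\le1$, then $x+p\in K$. With $r:=\|p\|_x$,

$$\langle F'(x+p)-F'(x),p\rangle\ge r^2/(1+r)\quad\text{if }x+p\in\operatorname{int}K,\tag{2.2}$$

$$\|F'(x+p)-F'(x)-F''(x)p\|_x^*\le2r^2\quad\text{if }r\le1/2,\tag{2.3}$$

$$r\le\langle g(x),p\rangle\quad\text{if }p\in K.\tag{2.4}$$

The barrier is *self-scaled* if, for all $x,w\in\operatorname{int}K$, we have $F''(w)x\in\operatorname{int}K^*$ and $F_*(F''(w)x)=F(x)-2F(w)-\nu$.

To each pair $(x,s)\in\operatorname{int}K\times\operatorname{int}K^*$ we attach the vectors

$$\tilde s:=g(x),\qquad\tilde x:=-F_*'(s),\qquad\hat s:=F''(x)\tilde x,\qquad\hat x:=F_*''(s)\tilde s$$

and the numbers

$$\mu:=\langle s,x\rangle/\nu,\qquad\pi:=\langle\tilde s,\tilde x\rangle=\langle\hat s,x\rangle=\langle s,\hat x\rangle,\qquad\gamma_G:=\mu\pi-\nu.$$

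The gradients of $\pi$ with respect to $x$ and $s$ are $-\hat s$ and $-\hat x$. Also $\|\cdot\|_s=\|\cdot\|^*_{\tilde x}$, and

$$\gamma_G=\langle\tilde s-s/\mu,\ \mu\tilde x-x\rangle\ge0.\tag{2.5}$$

Equality holds exactly for *central* pairs, those with $s=\mu\tilde s$. Two further quantities will decide our questions:

$$\delta:=\langle\tilde s,\hat x\rangle-\langle\hat s,\tilde x\rangle=\|\tilde s\|_s^2-\|\tilde x\|_x^2,\qquad\Omega:=\mu^3\Big(\langle\hat s,\hat x\rangle-\frac{\pi^2}{\langle s,x\rangle}\Big).\tag{2.6}$$

Multiplying $x$ and $s$ by positive numbers does not change $\gamma_G$, $\Omega$, or the sign of $\delta$.

**Lemma 2.1** *Let $\gamma:=\langle\tilde s-s,\tilde x-x\rangle$, which equals $\gamma_G$ if $\mu=1$.*

*(a) Each of $\|\tilde x-x\|_x$, $\|\tilde x-x\|_{\tilde x}$, $\|\tilde s-s\|_s$ and $\|\tilde s-s\|_x^*$ is at most $\gamma+\min(1,\sqrt\gamma)$.*

*(b) The ratio of the norms $\|\cdot\|_x$ and $\|\cdot\|_{\tilde x}$, in either order, is at most $\exp(\sqrt\gamma)$ and at most $\max(\langle s,x\rangle,\pi)$.*

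**Proof :** By (2.2) for $F$ and $F_*$, each number $r$ in (a) satisfies $r^2/(1+r)\le\gamma$, which gives the bound.

For (b), let $x_t:=x+t(\tilde x-x)$. Self-concordance gives $|\frac d{dt}\ln\|p\|_{x_t}|\le\|\tilde x-x\|_{x_t}$. Since $\int_0^1\|\tilde x-x\|_{x_t}^2dt=\gamma$, the first bound follows by Cauchy–Schwarz. If $\|p\|_x\le1$, then $x\pm p\in K$, so (2.4) gives $2\|p\|_{\tilde x}\le\|x+p\|_{\tilde x}+\|x-p\|_{\tilde x}\le2\langle s,x\rangle$. Exchanging $x$ and $\tilde x$ completes the proof. □

A *scaling* is a self-adjoint positive definite map $H:E\to E^*$. Given a scaling and $\beta_1\in(0,1)$, the search direction is the unique solution of

$$A\Delta x=b-Ax,\qquad A^*\Delta y+\Delta s=c-A^*y-s,\qquad H\Delta x+\Delta s=h:=\beta_1\mu\tilde s-s.\tag{2.7}$$

We consider three secant equations:

$$\text{(S1)}\ \ Hx=s,\qquad\text{(S2)}\ \ H\tilde x=\tilde s,\qquad\text{(S3)}\ \ H\hat x=\hat s.$$

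A *secant rule* assigns to each pair a scaling that satisfies (S1) and (S2), with $H=\mu F''(x)$ at central pairs. This includes the BFGS scaling of [1, 3] and the integral scaling of [4, 8].

If $F$ is self-scaled, each pair has a scaling point $w$ such that $H=F''(w)$ satisfies (S1), (S2) and

$$HF_*''(s)H=F''(x)\tag{2.8}$$

(Theorems 3.1 and 3.2 in [11]). Applying (2.8) to $\tilde x$ gives (S3). On $\Re_+$ this Nesterov–Todd scaling is $s/x$.

Let $\mathcal N_G(\theta)$ be the set of $(x,y,s)$ with $x$ and $s$ interior and $\gamma_G\le\theta$. For a product of cones with parameters $\nu_i$, we also define $\mathcal N_B(\theta)$ by requiring $\mu\pi_i\le(1+\theta)\nu_i$ for every factor $i$, where $\mu$ refers to the whole product. This is the kind of condition used in [3]. The following is Algorithm 2 of [14], with a general scaling.

**Algorithm G :**

1. Take $0<\beta_1<\beta_2<1$, $\epsilon\in(0,1)$, $\theta>0$ and $(x_0,y_0,s_0)\in\mathcal N_G(\theta)$. Put $k=0$ and $\phi_p=\phi_d=1$.
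2. Solve (2.7) at $(x_k,y_k,s_k)$. Let $(x(\alpha),y(\alpha),s(\alpha))$ be the point reached with step length $\alpha$.
3. Let $\bar\alpha_k$ be the supremum of those $\bar\alpha\in[0,1]$ such that, for all $\alpha\in[0,\bar\alpha]$, this point lies in $\mathcal N_G(\theta)$ and
$$\max(\phi_p,\phi_d)(1-\alpha)\langle s_0,x_0\rangle\le\langle s(\alpha),x(\alpha)\rangle\le(1-(1-\beta_2)\alpha)\langle s_k,x_k\rangle.$$
4. Take primal and dual steps $\alpha_p,\alpha_d\in[0,1]$, and multiply $\phi_p$ by $1-\alpha_p$ and $\phi_d$ by $1-\alpha_d$. The steps must be such that the new point lies in $\mathcal N_G(\theta)$ and
$$\max(\phi_p,\phi_d)\langle s_0,x_0\rangle\le\langle s_{k+1},x_{k+1}\rangle\le(1-(1-\beta_2)\bar\alpha_k)\langle s_k,x_k\rangle.$$
5. Increase $k$ by one. Stop if $\langle s_k,x_k\rangle\le\epsilon\langle s_0,x_0\rangle$, and otherwise return to Step 2.

The default choice in Step 4 is $\alpha_p=\alpha_d=\bar\alpha_k$. (If this reaches the boundary of the cones, it gives an optimal solution.) The current primal and dual residuals are $\phi_p$ and $\phi_d$ times the initial ones. We say that the algorithm *breaks down* if $\bar\alpha_k=0$. A dot denotes the derivative with respect to $\alpha$ at zero.

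**Lemma 2.2** *Let $K$ be a product of one or more cones, and let $H$ be block diagonal and satisfy (S1). Then*

$$\mu(\alpha)=(1-(1-\beta_1)\alpha)\mu+\alpha^2\langle\Delta s,\Delta x\rangle/\nu,\tag{2.9}$$

$$(\mu\pi_i)^{\textstyle\cdot}=\beta_1\mu\big(\pi_i-\mu\|\tilde s_i\|_{s_i}^2\big)+\mu\langle H_i\hat x_i-\hat s_i,\Delta x_i\rangle.\tag{2.10}$$

*If (S3) also holds, then $\dot\gamma_G\le-\beta_1\gamma_G$.*

**Proof :** By (S1), $\langle s,\Delta x\rangle+\langle\Delta s,x\rangle=\langle h,x\rangle=-(1-\beta_1)\nu\mu$, which gives (2.9). Next,

$$\dot\pi_i=-\langle\hat s_i,\Delta x_i\rangle-\langle h_i-H_i\Delta x_i,\hat x_i\rangle=\langle H_i\hat x_i-\hat s_i,\Delta x_i\rangle-\beta_1\mu\|\tilde s_i\|_{s_i}^2+\pi_i,$$

and (2.10) follows. For the last claim, regard $K$ as a single factor. Since $\pi\le\|\tilde s\|_s\|\tilde x\|_{\tilde x}=\sqrt\nu\,\|\tilde s\|_s$, we get $\dot\gamma_G\le\beta_1\mu\pi(1-\mu\pi/\nu)\le-\beta_1\gamma_G$. □

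Thus the equation that matters for $\gamma_G$ is (S3). Equation (S2) plays the same role for the other measure used in [14], $\gamma_F:=F(x)+F_*(s)+\nu\ln\mu+\nu$. Indeed, a similar computation gives $\dot\gamma_F=-\beta_1\gamma_G+\langle H\tilde x-\tilde s,\Delta x\rangle$.

## 3 Breakdown for barriers that are not self-scaled

If $H$ satisfies (S2), then

$$\langle H\hat x-\hat s,\tilde x\rangle=\delta(x,s).\tag{3.1}$$

So (S2) and (S3) are incompatible wherever $\delta\ne0$. We first show that such pairs exist, arbitrarily near central ones, unless $F$ is self-scaled.

**Theorem 3.1** *The following are equivalent.*

*(a) $F$ is self-scaled.*

*(b) At every interior pair, some scaling satisfies (S1), (S2) and (S3).*

*(c) $\|F'(x)\|_s=\|F_*'(s)\|_x$ at every interior pair.*

*(d) Every point of $\operatorname{int}K$ has a neighborhood $O$ such that $\delta(x,g(z))=0$ for all $x,z\in O$.*

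**Proof :** We have seen that (a) implies (b). By (3.1), (b) implies (c), and (c) clearly implies (d). Assume (d), and let $Q(z):=F''(z)^{-1}$. Then

$$\langle g(x),Q(z)g(x)\rangle=\langle F''(x)z,z\rangle\qquad(x,z\in O).$$

Since $g(O)$ is open, a quadratic form on $E^*$ is a linear function of its values at finitely many suitably chosen points of $g(O)$. Hence $Q$ is a homogeneous quadratic polynomial on $O$. As $\operatorname{int}K$ is connected, $Q$ is a single such polynomial on all of it. Let $Q(\cdot,\cdot)$ be the symmetric bilinear map with $Q(z,z)=Q(z)$.

Fix $e\in\operatorname{int}K$, and identify $E^*$ with $E$ through $F''(e)$. Then $Q(e)=I$ and $g(e)=e$. For $q\in E$, define $L_qz:=Q(z,e)q$. Differentiating $Q=(F'')^{-1}$ at $e$ gives

$$\langle q',L_qz\rangle=-\tfrac12F'''(e)[z,q,q'].$$

So $L_q$ is self-adjoint, and $L_qe=q$. Differentiating $Q(x)g(x)=x$ in the direction $e$ gives $Q(x,e)g(x)=e$. Therefore

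$$\langle F'(x),L_qx\rangle=-\langle q,e\rangle\qquad(x\in\operatorname{int}K).$$

It follows that $F(\exp(tL_q)x)=F(x)-t\langle q,e\rangle$ as long as this curve stays in $\operatorname{int}K$. Since $F$ tends to infinity at the boundary, the curve stays there for all real $t$.

Let $\mathcal G$ be the group generated by the maps $\exp L_q$. Each $U\in\mathcal G$ preserves $\operatorname{int}K$, and $F(Ux)=F(x)+\chi(U)$ for a homomorphism $\chi:\mathcal G\to\Re$. The generators are self-adjoint, so $U^T\in\mathcal G$ and $\chi(U^T)=\chi(U)$. By differentiation,

$$g(Ux)=U^{-T}g(x),\qquad F''(Ux)=U^{-T}F''(x)U^{-1}.\tag{3.2}$$

The map $q\mapsto(\exp L_q)e$ has derivative $I$ at zero, so the orbit $\mathcal Ge$ contains a ball about $e$. By (3.2), it contains a ball of the same radius, in the local norm, about each of its points. The orbit is therefore open and closed in $\operatorname{int}K$, and so equals it.

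Now (3.2) gives $\operatorname{int}K^*=g(\mathcal Ge)=\mathcal Ge$. Together with (2.1), it also gives $F_*(Ue)=-\nu-F(e)+\chi(U)$ for all $U\in\mathcal G$. For $w=Ue$ and $x=Ve$, we have $F''(w)x=U^{-T}U^{-1}Ve\in\operatorname{int}K^*$, and

$$F_*(F''(w)x)=-\nu-F(e)-2\chi(U)+\chi(V)=F(x)-2F(w)-\nu.$$

This is (a). □

We next make the algorithm run into a pair with $\delta\ne0$. Let

$$\Phi(e,p):=(e+p,\ g(e)-F''(e)p).$$

For an integer $m\ge1$ and $\tau\in(0,1)$, define

$$\Gamma_G(t):=\pi(\Phi(e,tp))-\nu-t^2\|p\|_e^2+\frac{2mt^4\tau^4}{1-t^2\tau^2},\qquad\Gamma_B(t):=\frac{\pi(\Phi(e,tp))}\nu-1.$$

These will be the limiting values of the two proximity measures along the first step.

**Lemma 3.2** *Suppose that $F$ is not self-scaled. Let $\theta>0$, and let $\Gamma$ be $\Gamma_G$ or $\Gamma_B$. There exist $e,p,m,\tau$ and $\bar t\in(1,1/\tau)$ such that*

*(i) $\Phi(e,tp)$ is interior for $t\in[0,\bar t]$, and $\delta(\Phi(e,p))\ne0$;*

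*(ii) $\Gamma<\theta$ on $[0,1)$, and $\Gamma>\theta$ on $(1,\bar t]$;*

*(iii) $\|p\|_e^2<2m\tau^4/(1-\tau^2)$;*

*(iv) if $\Gamma=\Gamma_B$, then $1/(1-\bar t^2\tau^2)<1+\theta$.*

**Proof :** By Theorem 3.1, there is an $\bar e$ such that every neighborhood of $(\bar e,g(\bar e))$ contains pairs with $\delta\ne0$. By homogeneity, the same holds for $\Phi(\bar e,t_0\bar e)=((1+t_0)\bar e,(1-t_0)g(\bar e))$, for any $t_0\in(0,1)$.

Since $F'''(\bar e)[\bar e]=-2F''(\bar e)$, the derivative of $\Phi$ at $(\bar e,t_0\bar e)$ is

$$(e',p')\mapsto\big(e'+p',\ -F''(\bar e)((1-2t_0)e'+p')\big).$$

This map is nonsingular, so $\Phi$ is a local diffeomorphism there. Hence there are points $(e,p)$ arbitrarily near $(\bar e,t_0\bar e)$ with $\delta(\Phi(e,p))\ne0$.

For $\Gamma_G$, take $m=1$. Let $\tau_0\in(0,1)$ solve $2\tau_0^4/(1-\tau_0^2)=\theta$, and fix $\bar t\in(1,1/\tau_0)$. By taking $t_0$ small, we can choose $(e,p)$ as above arbitrarily near $(\bar e,0)$. The first three terms of $\Gamma_G$ then sum to a function that is arbitrarily small in $C^1[0,\bar t]$. Choose $\tau$ near $\tau_0$ so that $\Gamma_G(1)=\theta$. Then (iii) holds, and $\Gamma_G$ is $C^1$-close to $\Gamma_0(t):=2t^4\tau_0^4/(1-t^2\tau_0^2)$.

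For $\Gamma_B$, let $1/(1-t_0^2)=1+\theta$, $\tau=t_0/2$ and $1<\bar t<\min(2,1/t_0)$. This gives (iv). Take a pair with $\delta\ne0$ near $\Phi(\bar e,t_0\bar e)$, and multiply its dual part by a number near one so that $\pi=(1+\theta)\nu$. The result is $\Phi(e,p)$ for some $(e,p)$ near $(\bar e,t_0\bar e)$. Thus $\Gamma_B(1)=\theta$, and $\Gamma_B$ is $C^1$-close to $\Gamma_0(t):=1/(1-t^2t_0^2)-1$. Take $m$ large enough for (iii).

In both cases $\Gamma_0<\theta$ on $[0,1/2]$ and $\Gamma_0'>0$ on $[1/2,\bar t]$. These properties pass to $\Gamma$, and with $\Gamma(1)=\theta$ they give (ii). □

**Theorem 3.3** *Let $F$ be a barrier for $K$ that is not self-scaled, and let $\theta,\beta_1,\beta_2,\epsilon$ be as in Step 1. For some $N$, there is a problem over $K\times\Re_+^N$, with a feasible and central starting point, that has the following property. Use any secant rule on $K$, the scalings $s_j/x_j$ on the orthant, and the default step lengths. Then Algorithm G does not stop after its first iteration, and it breaks down in its second. The same statement holds with $\mathcal N_B(\theta)$ in place of $\mathcal N_G(\theta)$.*

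**Proof :** We prescribe the first two directions, and then choose data for which they solve (2.7). Take $e,p,m,\tau$ from Lemma 3.2, and let $N=2m+n+2$ with $n$ large. Vectors are written in three parts: a part in $W:=K\times\Re_+^{2m}$, then $n$ equal coordinates, then two last coordinates. All limits are as $n\to\infty$.

Start at $x_0=(e,1,\dots,1)$, $s_0=(g(e),1,\dots,1)$ and $y_0=0$, so that $\mu_0=1$. Let $\rho\in\Re^{2m}$ have $m$ entries $\tau$ and $m$ entries $-\tau$. On $W$, put

$$P:=(p,\rho),\qquad H_0:=F''(e)\oplus I,\qquad T_0:=\langle H_0P,P\rangle=\|p\|_e^2+2m\tau^2.$$

*The first direction.* Let $\sigma$ be the positive root of $n\sigma^2/4=T_0+\sigma\langle s_{0,W},P\rangle$. Then $\sigma\to0$ and $n\sigma^2\to4T_0$. With $\omega:=(1-\beta_1)/\sigma$, define

$$\Delta x_0:=\omega\big(P;\ -\tfrac\sigma2\mathbf 1;\ 0,0\big),\qquad\Delta s_0:=\omega\big(-\sigma s_{0,W}-H_0P;\ -\tfrac\sigma2\mathbf 1;\ -\sigma,-\sigma\big).$$

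These satisfy the third equation of (2.7). By the choice of $\sigma$, $\langle\Delta s_0,\Delta x_0\rangle=0$. At step length $t/\omega$ we have $\mu=1-t\sigma$, and both inequalities of Step 3 hold.

We can write $\gamma_G$ as the sum over the factors of $\mu\pi_i+\langle s_i,x_i\rangle/\mu-2\nu_i$. An orthant coordinate contributes $(\lambda_j-1)^2/\lambda_j$, where $\lambda_j:=x_js_j/\mu$. Here:

* $\lambda_j\to1-t^2\tau^2$ for the $2m$ coordinates in $W$;
* $\lambda_j=1+O(\sigma^2)$ for the next $n$, which together contribute $O(\sigma^2)$;
* $\lambda_j=1$ for the last two.

Hence $\gamma_G\to\Gamma_G(t)$ uniformly on $[0,\bar t]$. In the case of $\mathcal N_B(\theta)$, we have $\mu\pi_K/\nu-1\to\Gamma_B(t)$ uniformly, and the orthant constraints are slack by (iv).

By (ii), $\bar\alpha_0=t_n/\omega$ with $t_n\to1$. At the new iterate, the constraint on $\gamma_G$ (respectively, on $\mu\pi_K$) is active. Its $K$-part tends to $\Phi(e,p)$. Also $\mu_1\to1$, so the algorithm does not stop.

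*The second direction.* Let $H_1$ be the scaling at the new iterate. For a small fixed $\kappa$ with the sign of $\delta(\Phi(e,p))$, define on $W$

$$\Xi:=\big(\kappa\tilde x_K,\ (\rho_j/(1-\rho_j))_j\big),$$

where $\tilde x_K$ is evaluated at the new iterate. By (S2), the $K$-part of $H_1\Xi$ is $\kappa\tilde s_K$, whatever the secant rule. Its other entries tend to $\rho_j/(1+\rho_j)$.

Let $T_1,T_2,T_3$ be the limits of $\langle H_0P,\Xi\rangle$, $\langle H_1\Xi,P\rangle$ and $\langle H_1\Xi,\Xi\rangle$. They are continuous in $\kappa$. For $\kappa=0$ all three equal $2m\tau^2/(1-\tau^2)$, which exceeds $T_0$ by (iii). We fix $\kappa\ne0$ so small that

$$T_1>0,\qquad T_2>0,\qquad T_1T_2>T_0T_3.\tag{3.3}$$

For scalars $\xi,a,\zeta$, put

$$\Delta x_1:=\omega(\xi\Xi;\ -\sigma a\mathbf 1;\ \zeta,-\zeta),$$

and define $\Delta s_1$ by the third equation of (2.7). Then

$$\Delta s_1=\omega\big(-\xi H_1\Xi+O(\sigma);\ \ \sigma(a-1+O(\sigma))\mathbf 1;\ \ -\mu_1(\sigma+\zeta),\ -\mu_1(\sigma-\zeta)\big),$$

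where the $O(\sigma)$ terms do not depend on $\xi,a,\zeta$. For bounded $\xi$ and $a$, it follows that

$$\begin{aligned}
\omega^{-2}\langle\Delta s_0,\Delta x_1\rangle&=-\xi T_1+2T_0a+o(1),\\
\omega^{-2}\langle\Delta s_1,\Delta x_0\rangle&=-\xi T_2+2T_0(1-a)+o(1),\\
\omega^{-2}\langle\Delta s_1,\Delta x_1\rangle&=-\xi^2T_3+4T_0a(1-a)+o(1)-2\mu_1\zeta^2.
\end{aligned}$$

The first two expressions are affine in $(\xi,a)$, and none of the $o(1)$ terms involves $\zeta$. For large $n$, the first two therefore vanish at a point with

$$\xi\to\frac{2T_0}{T_1+T_2}>0,\qquad a\to\frac{T_1}{T_1+T_2}.$$

At this point the third expression is

$$\frac{4T_0(T_1T_2-T_0T_3)}{(T_1+T_2)^2}+o(1)-2\mu_1\zeta^2.$$

By (3.3), it vanishes for some $\zeta>0$.

*The problem.* Choose a surjective $A$ whose kernel is spanned by $\Delta x_0$ and $\Delta x_1$. Put $b:=Ax_0$ and $c:=s_0$. All four products $\langle\Delta s_i,\Delta x_j\rangle$ vanish, so $\Delta s_0$ and $\Delta s_1$ lie in the range of $A^*$. Thus the two directions solve (2.7), and the data do not depend on the secant rule.

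Finally, apply (2.10) at the new iterate. Its first term is bounded on $W$. On an orthant coordinate that term equals $\beta_1(\lambda_j^{-1}-\lambda_j^{-2})$, so the other coordinates contribute $O(n\sigma^2)=O(1)$ in total. The second term vanishes on the orthant. On $K$, by (3.1), it equals $\mu_1\omega\xi\kappa\delta$, which tends to $+\infty$. For large $n$, both $\gamma_G$ and $\mu\pi_K$ have positive derivative, and so $\bar\alpha_1=0$. □

For a self-scaled barrier, the Nesterov–Todd scaling is a secant rule that never breaks down, by Lemma 2.2. So a secant rule that is safe on all problems over $K\times\Re_+^N$, for all $N$, exists exactly when $F$ is self-scaled.

One might hope that some other direction always succeeds. The sign of $\Omega$ decides this. Call a feasible point with $\gamma_G=\theta$ a *dead end* if every direction with $A\Delta x=0$, $A^*\Delta y+\Delta s=0$ and $\dot\mu<0$ has $\dot\gamma_G>0$. At a dead end, Step 3 admits no positive step along any feasible direction.

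**Lemma 3.4** *If $\Omega(x,s)<0$, then $(x,0,s)$ is a dead end for some problem over $K$.*

**Proof :** Let $G:=\langle s,x\rangle$. The quadratic

$$\langle\hat s-ks,\hat x-kx\rangle=\langle\hat s,\hat x\rangle-2k\pi+k^2G$$

is negative at $k=\pi/G$, so it has a root $k>\pi/G$. Choose $A$ with kernel spanned by $\hat x-kx$, and put $b:=Ax$ and $c:=s$. Every feasible direction satisfies $\langle\hat s-ks,\Delta x\rangle=0$ and $\langle\Delta s,\hat x-kx\rangle=0$. Hence $\dot\pi=-k\nu\dot\mu$, and $\dot\gamma_G=(\pi-kG)\dot\mu$. □

**Theorem 3.5** *Equip $\Re_+^3$ with the barrier*

$$F(x)=-\ln x_1-\ln x_2-\ln x_3-200\ln(x_1+x_2+x_3).$$

*There is a constant $\theta_1$ such that, for all $n\ge0$ and all $\theta\ge\theta_1$, some problem over $\Re_+^3\times\Re_+^n$ has a dead end in $\mathcal N_G(\theta)$.*

**Proof :** Let $z=(30,10,1)$, $s=g(z)$ and $x=(30,20,R)$. As $R\to\infty$, we have $\tilde s\to(1/30,1/20,0)$ and $\hat s=F''(x)z\to(1/30,1/40,0)$. With $D:=\operatorname{diag}(z)$, the Sherman–Morrison formula gives

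$$F_*''(s)=F''(z)^{-1}=D^2-\frac{D^2\mathbf 1\mathbf 1^TD^2}{1001+41^2/200}.$$

Therefore

$$\langle\hat s,\hat x\rangle\to\frac98-\frac{35\cdot32.5}{1009.405}<0.$$

So $\Omega<0$ for all $R\ge R_0$, say. Moreover $G:=\langle s,x\rangle\to\infty$ and $\pi\to3/2$.

Append $n$ coordinates with $x_js_j=\sqrt{G/\pi}$. This leaves $\pi/G$ and $\langle\hat s,\hat x\rangle-\pi^2/G$ unchanged, so $\Omega$ remains negative. The new value of $\gamma_G$ is

$$2u+\frac{u^2}{203+n},\qquad\text{where }u=u(R):=\sqrt{G\pi}-203.$$

As $R$ ranges over $[R_0,\infty)$, this takes every value at least $\theta_1:=2u(R_0)+u(R_0)^2/203$. Now apply Lemma 3.4. □

## 4 Polynomial iteration complexity

Where $\Omega>0$, we can satisfy (S1) and (S3) by giving up (S2). Put

$$q:=\hat s-\frac{\pi}{\langle s,x\rangle}s,\qquad v:=\hat x-\frac\pi{\langle s,x\rangle}x.$$

Then $\langle q,x\rangle=\langle s,v\rangle=0$ and $\langle q,v\rangle=\Omega/\mu^3$. Define $H$ by its quadratic form:

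$$\langle Hp,p\rangle:=\frac{\langle s,p\rangle^2}{\langle s,x\rangle}+\frac{\langle q,p\rangle^2}{\langle q,v\rangle}+\mu\min_{a_1,a_2\in\Re}\|p-a_1x-a_2v\|_x^2.\tag{4.1}$$

This form is positive definite, and $Hx=s$ and $Hv=q$. So (S1) and (S3) hold. At central pairs we take $H:=\mu F''(x)$, which also satisfies both. Multiplying $s$ by a positive number multiplies $H$ by the same number.

In this section, $\operatorname{poly}(\theta)$ denotes a quantity bounded by $C(1+\theta)^C$ for an absolute constant $C$. We begin with two lower bounds on $\Omega$.

**Lemma 4.1** *For any barrier, $\gamma_G\le2/5$ implies $\Omega\ge\gamma_G/2$.*

**Proof :** Normalize so that $\mu=1$, and put $d_x:=\tilde x-x$ and $d_s:=\tilde s-s$. Then

$$\hat s-s=F''(x)d_x+d_s,\qquad\hat x-x=F_*''(s)d_s+d_x,\qquad\langle d_s,d_x\rangle=\gamma_G.\tag{4.2}$$

Since $\Omega=\langle\hat s-s,\hat x-x\rangle-\gamma_G^2/\nu$, we obtain

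$$\Omega=\|d_x\|_x^2+\|d_s\|_s^2+\langle F''(x)d_x,F_*''(s)d_s\rangle+\gamma_G-\gamma_G^2/\nu.$$

By Lemma 2.1(b) and $\exp(\sqrt{2/5})<2$, the third term is at least $-2\|d_x\|_x\|d_s\|_s$. Hence $\Omega\ge\gamma_G-\gamma_G^2\ge\gamma_G/2$. □

The exponential cone is the closure of the set where $x_1,x_2>0$ and $\psi(x):=x_2\ln(x_1/x_2)-x_3>0$. Its standard barrier is $F=-\ln\psi-\ln x_1-\ln x_2$, with $\nu=3$ [2]. This barrier is not self-scaled, so Theorem 3.3 applies to it. However, $\Omega$ is never negative.

**Lemma 4.2** *For the standard barrier of the exponential cone, $\gamma_G\le\operatorname{poly}(\gamma_G)\,\Omega$ at every interior pair.*

**Proof :** The linear maps $x\mapsto\lambda(\exp(t)x_1,\,x_2,\,x_3+tx_2)$, $\lambda>0$, change $F$ only by constants. Using these and homogeneity, we may assume that $\tilde x_1=\tilde x_2=x_2=1$. Replace the third coordinate by $x_1-x_2-x_3$. Then $\tilde x=(1,1,r)$ with $r=\psi(\tilde x)>0$.

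Write $u:=1/x_1$ and $w:=\psi(x)$. In the new coordinates, $\psi'(x)=(u-1,\,-\ln u,\,1)$. With $f:=(u,-1,0)$,

$$\tilde s=\frac{\psi'(x)}w+(u,1,0),\qquad F''(x)=\frac{\psi'(x)\psi'(x)^T}{w^2}+\frac{ff^T}w+\operatorname{diag}(u^2,1,0).$$

The same formulas at $\tilde x$ give $s=(1,1,1/r)$ and

$$\langle\hat s,\hat x\rangle=\tfrac12(\hat s_1+\hat s_2)(\tilde s_1+\tilde s_2)+\frac r{2(r+2)}(\hat s_1-\hat s_2)(\tilde s_1-\tilde s_2)+r^2\hat s_3\tilde s_3.\tag{4.3}$$

Define

$$X:=\frac rw,\qquad Y:=\frac{u-1-\ln u}w,\qquad Z:=\frac{1/u-1+\ln u}w.$$

The numerators of $Y$ and $Z$ are $\int_1^u(t-1)t^{-1}dt$ and $\int_1^u(t-1)t^{-2}dt$. Hence

$$0\le Y\le(1+u)Z,\qquad0\le Z\le(1+1/u)Y.\tag{4.4}$$

The third coordinate of $x$ is $w(1+Z)$. Therefore $G:=\langle s,x\rangle=G_1+G_2$ and $\pi=\pi_1+\pi_2$, where

$$G_1:=1+1/u,\quad G_2:=(1+Z)/X,\qquad\pi_1:=1+u,\quad\pi_2:=X+Y.$$

Also

$$\hat s=\frac{X+Y}w\,\psi'(x)+\frac{u-1}w\,f+(u^2,1,0).$$

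Both $\hat s_1-\hat s_2$ and $\tilde s_1-\tilde s_2$ are nonnegative combinations of $u-1$ and $\ln u$, so the middle term of (4.3) is nonnegative. We also have $\tilde s_1+\tilde s_2=1+u+Y$ and $\hat s_1+\hat s_2\ge1+u^2+Y(X+Y)$. Thus

$$\langle\hat s,\hat x\rangle\ge\tfrac12(1+u)(1+u^2)+\tfrac12Y+(X+Y)\big(X^2+\tfrac12(1+u)Y\big).$$

The first term on the right equals $\pi_1^2/G_1+\frac12(1+u)(u-1)^2$. For the last term, (4.4) and the arithmetic-geometric mean inequality give

$$X^2Z+\tfrac12(1+u)Y\ge\sqrt2\,XY\ge XY.$$

So $(1+Z)(X^2+\frac12(1+u)Y)\ge X(X+Y)$, and the last term is at least $\pi_2^2/G_2$. Since $\pi_1/G_1=u$, we conclude that

$$\eta:=\langle\hat s,\hat x\rangle-\frac{\pi^2}G\ \ge\ \tfrac12(u-1)^2+\tfrac12Y+\frac{G_1G_2}G\Big(u-\frac{X(X+Y)}{1+Z}\Big)^2.\tag{4.5}$$

By Lemma 4.1, it remains to treat $\gamma_G>2/5$. Both $G$ and $\pi$ exceed one, and $G\pi=3\gamma_G+9$. So $u$, $1/u$, $X$, $1/X$, $Y$, $Z$ and $G/(G_1G_2)$ are all $\operatorname{poly}(\gamma_G)$.

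Suppose that $\eta\le1$. By (4.5) and (4.4), the numbers $|u-1|$, $Y$ and $Z$ are at most $\operatorname{poly}(\gamma_G)\sqrt\eta$. The last term of (4.5) then gives the same bound for $|X^2-1|$, and hence for $|X-1|$. It follows that $|G-3|$, $|\pi-3|$ and $\gamma_G=(G\pi-9)/3$ obey such a bound too.

As $\gamma_G>2/5$, we get $1/\eta\le\operatorname{poly}(\gamma_G)$, and this is trivially true if $\eta>1$. Finally, $\Omega=(G/3)^3\eta\ge\eta/27$. □

From now on we assume one of the following two settings.

**A1** The barrier is arbitrary, $\theta\le2/5$, and $H$ is given by (4.1).

**A2** The cone is a product of exponential cones, with their standard barriers, and cones with self-scaled barriers. The width $\theta>0$ is arbitrary. The scaling is block diagonal. It is given by (4.1) on each exponential factor, using that factor's own $\mu$, and by the Nesterov–Todd scaling on the others.

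In both settings, $H$ is well defined on $\mathcal N_G(\theta)$ and satisfies (S1) and (S3). When analyzing one iteration, we divide $s$, $H$ and the dual data by $\mu$, so that $\mu=1$. We write $|p|:=\langle Hp,p\rangle^{1/2}$ on $E$, and use the same symbol for the dual norm on $E^*$.

**Proposition 4.3** *At a point of $\mathcal N_G(\theta)$ with $\mu=1$, any two of the norms $|\cdot|$, $\|\cdot\|_x$ and $\|\cdot\|_{\tilde x}$ have ratio at most $\Lambda$, where $1\le\Lambda=\operatorname{poly}(\theta)$.*

**Proof :** First consider (4.1) at a noncentral pair with $\mu=1$. Assume that either $\gamma_G\le2/5$ or the cone is a single exponential cone. By Lemma 2.1(b), the ratios of $\|\cdot\|_x$ and $\|\cdot\|_{\tilde x}$ are $\operatorname{poly}(\gamma_G)$.

We have $q=\hat s-s-(\gamma_G/\nu)s$ and $v=\hat x-x-(\gamma_G/\nu)x$. By (4.2) and Lemma 2.1(a), both $\|q\|_x^*$ and $\|v\|_x$ are at most $\operatorname{poly}(\gamma_G)\sqrt{\gamma_G}$. Lemmas 4.1 and 4.2 now show that

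$$M:=\max\big(1,\ \|s\|_x^*/\sqrt\nu,\ \|q\|_x^*/\sqrt\Omega,\ \|v\|_x/\sqrt\Omega\big)=\operatorname{poly}(\gamma_G).$$

From (4.1), $|p|\le2M\|p\|_x$. Conversely, write $p=a_1x+a_2v+p'$, where $a_1,a_2$ attain the minimum in (4.1). Then $\|p'\|_x\le|p|$. Since $a_1\nu=\langle s,p-p'\rangle$ and $a_2\Omega=\langle q,p-p'\rangle$, both $|a_1|\sqrt\nu$ and $|a_2|\sqrt\Omega$ are at most $(1+M)|p|$. Hence $\|p\|_x\le5M^2|p|$. At a central pair all three norms coincide. This settles A1.

Under A2, it suffices to compare the norms on each factor. The number $\gamma$ of Lemma 2.1 is nonnegative and additive over the factors, so it is at most $\theta$ on each. Part (a) of that lemma gives

$$(\theta+2)x_i-\tilde x_i\in K_i,\qquad(\theta+2)\tilde x_i-x_i\in K_i.\tag{4.6}$$

On an exponential factor, pair (4.6) with $s_i$ and $\tilde s_i$. We find that the factor's own $\mu$ lies between $1/(\theta+2)$ and $\theta+2$, and that its own $\gamma_G$ is at most $3(\theta+2)^2$. The first part of the proof applies after rescaling $s_i$.

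A self-scaled barrier satisfies $F''(z)\preceq t^2F''(x)$ whenever $tz-x\in K$ ([11]; see also Proposition 3.3 in [4]). By (4.6), the eigenvalues of $F''(\tilde x_i)^{-1}F''(x_i)$ lie between $(\theta+2)^{-2}$ and $(\theta+2)^2$. By (2.8), this operator is the square of $F''(\tilde x_i)^{-1}H_i$. This gives the remaining comparisons. □

With $\mu=1$, define $t$ by

$$t^2:=\max\big(\nu,\ |\Delta x|^2+|\Delta s|^2\big).$$

**Lemma 4.4** *There is a $C_1=\operatorname{poly}(\theta)$ such that*

$$\bar\alpha_k\ge t^{-2}\min\Big(\frac1{2\Lambda},\ \frac{\beta_1\theta}{C_1},\ 2\beta_1,\ 2(\beta_2-\beta_1)\Big).$$

**Proof :** In this proof, $O(\cdot)$ hides factors that are $\operatorname{poly}(\theta)$. Let $0\le\alpha\le1/(2\Lambda t)$. Then $\alpha\|\Delta x\|_x$ and $\alpha\|\Delta s\|_s$ are at most $1/2$, so the new point is interior. Since $|\langle\Delta s,\Delta x\rangle|\le t^2/2$, equation (2.9) gives $\mu(\alpha)\ge3/8$ and

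$$\mu(\alpha)=1-(1-\beta_1)\alpha+O(\alpha^2t^2/\nu),\qquad1/\mu(\alpha)=1+(1-\beta_1)\alpha+O(\alpha^2t^2/\nu).$$

We expand the two vectors in (2.5). By (2.3) for $F$ and $F_*$, and Proposition 4.3,

$$\tilde s(\alpha)-s(\alpha)/\mu(\alpha)=d_s+\alpha d_s'+R_s,\qquad\mu(\alpha)\tilde x(\alpha)-x(\alpha)=d_x+\alpha d_x'+R_x.$$

Here $d_s=\tilde s-s$, $d_x=\tilde x-x$, and

$$d_s':=-F''(x)\Delta x-\Delta s-(1-\beta_1)s,\qquad d_x':=-F_*''(s)\Delta s-\Delta x-(1-\beta_1)\tilde x.$$

Since $|s|$ and $|\tilde x|$ are $O(\sqrt\nu)$, the remainders $R_s,R_x$ have norm $O(\alpha^2t^2)$, and $d_s',d_x'$ have norm $O(t)$. By Lemma 2.1(a), $d_s$ and $d_x$ have norm $O(1)$.

Now take the scalar product of the two expansions. Using $\alpha t\le1$ and Lemma 2.2,

$$\gamma_G(\alpha)\le\gamma_G+\alpha\dot\gamma_G+C_1\alpha^2t^2\le(1-\alpha\beta_1)\theta+C_1\alpha^2t^2.$$

This is at most $\theta$ if $\alpha\le\beta_1\theta/(C_1t^2)$.

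Finally, if $\alpha t^2/2\le\min(\beta_1,\beta_2-\beta_1)$, then (2.9) gives $1-\alpha\le\mu(\alpha)\le1-(1-\beta_2)\alpha$. Together with the lower bound maintained in Step 4, this yields both inequalities of Step 3. □

We say that the starting point *dominates* an optimal solution if there is a feasible $(x^*,y^*,s^*)$ with

$$\langle s^*,x^*\rangle=0,\qquad x_0-x^*\in K,\qquad s_0-s^*\in K^*.$$

If a feasible point with zero gap exists, this holds for $x_0=\rho e$ and $s_0=\rho g(e)$, where $e\in\operatorname{int}K$ and $\rho$ is sufficiently large.

**Lemma 4.5** *If the starting point is feasible, then $t^2\le\operatorname{poly}(\theta)\nu$ at every iteration. If it dominates an optimal solution, then $t^2\le\operatorname{poly}(\theta)\nu^2$.*

**Proof :** We have $|h|\le(\Lambda+1)\sqrt\nu$. In the feasible case, $\langle\Delta s,\Delta x\rangle=0$, so $|\Delta x|^2+|\Delta s|^2=|h|^2$.

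In the other case, let $r_x:=\phi_p(x_0-x^*)\in K$ and $r_s:=\phi_d(s_0-s^*)\in K^*$. Then $x-r_x-x^*$ is in the kernel of $A$, and $s-r_s-s^*$ is in the range of $A^*$. We expand their zero scalar product and discard $\langle s,x^*\rangle+\langle s^*,x\rangle\ge0$. This gives

$$\begin{aligned}
\langle s,r_x\rangle+\langle r_s,x\rangle&\le\langle s,x\rangle+\langle r_s,r_x\rangle+\langle r_s,x^*\rangle+\langle s^*,r_x\rangle\\
&\le\langle s,x\rangle+\max(\phi_p,\phi_d)\langle s_0,x_0\rangle\le2\langle s,x\rangle.
\end{aligned}$$

With $\mu=1$, inequality (2.4) and Proposition 4.3 yield $|r_x|+|r_s|\le2\Lambda\nu$.

The vectors $\Delta x+r_x$ and $\Delta s+r_s$ are orthogonal, and

$$H(\Delta x+r_x)+(\Delta s+r_s)=h+Hr_x+r_s.$$

So each has norm at most $|h|+2\Lambda\nu$, and the claim follows. □

We can now give the complexity bound.

**Theorem 4.6** *Assume A1 or A2, and suppose that the starting point lies in $\mathcal N_G(\theta)$ and dominates an optimal solution. Then Algorithm G never breaks down. For any admissible choices in Step 4, it stops within*

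$$\Big\lceil C\,\frac{(1+\theta)^C}\theta\,\nu^2\ln\frac1\epsilon\Big\rceil$$

*iterations, where $C$ depends only on $\beta_1$ and $\beta_2$. At termination, the complementarity and both residuals are at most $\epsilon$ times their initial values. For any feasible starting point in $\mathcal N_G(\theta)$, the same conclusions hold with $\nu$ in place of $\nu^2$.*

**Proof :** Lemmas 4.4 and 4.5 give a lower bound $\alpha^*>0$ on all the $\bar\alpha_k$. Up to a factor depending on $\beta_1$ and $\beta_2$, the number $1/\alpha^*$ is at most $\operatorname{poly}(\theta)\nu^2/\theta$, or $\operatorname{poly}(\theta)\nu/\theta$ in the feasible case. By Step 4,

$$\max(\phi_p,\phi_d)\le\frac{\langle s_k,x_k\rangle}{\langle s_0,x_0\rangle}\le\exp\big(-(1-\beta_2)\alpha^*k\big).$$

The right-hand side is at most $\epsilon$ once $k\ge\ln(1/\epsilon)/((1-\beta_2)\alpha^*)$. □

## 5 Conclusion

The Nesterov–Todd scaling serves both neighborhoods of [14] because it satisfies three secant equations, and this is possible at all points only for self-scaled barriers. The usual generalizations keep the equation that belongs to $\gamma_F$. A method that monitors $\gamma_G$ should instead keep (S3), which is possible where $\Omega>0$. Where $\Omega<0$, there are problems for which no direction will do.

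The new scaling needs no additional barrier information, since $\hat x$ and $\hat s$ are obtained from $\tilde x$ and the Hessians of $F$ at $x$ and $\tilde x$. By (2.10), it also prevents breakdown in $\mathcal N_B(\theta)$ on the cones of A2, although we have proved a complexity bound only for $\mathcal N_G(\theta)$. Theorem 3.3 concerns Algorithm G. It makes no claim about the implementation in [3], which also uses a homogeneous model, adaptive centering and a higher-order correction.

The largest width below which no barrier has a dead end lies between $2/5$ and $\theta_1$, and we have not determined it. We also do not know whether the standard barriers of the power cones satisfy $\Omega\ge0$.
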